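# Certifying the Diameter of a Structured Credal Set: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured credal set crosses $N_X$ environments with $N_Y$ labelers, and its total variation diameter is the robustness penalty of credal learning. Venkatesh et al. (2026) bound this diameter within a factor of two and estimate it when $N_X=1$. We determine how far both results can be improved when the environments are known and the labelers must be queried.

For deterministic labelers, we show that the largest disagreement rate in one surrogate environment, chosen without any labels, determines the diameter within a factor $c_\star=1.68068\ldots$. This algebraic constant is optimal. We then find the worst-case number of annotated items needed to certify the diameter within a factor $c$ and a small fixed additive tolerance. It is $\Theta(N_X\log N_Y)$ for $c<3/2$, $\Theta(\log N_X+\log N_Y)$ for $3/2\le c<c_\star$, and $\Theta(\log N_Y)$ for $c\ge c_\star$. The lower bounds allow adaptive choice of items. The same three regimes hold for observed soft labels, with a second threshold that we locate only within $[c_\star,2]$.

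## 1 Introduction

A predictor may be deployed on several populations and judged by several annotators. Credal learning describes this uncertainty by a convex set of joint distributions, and adds the total variation (TV) diameter of that set to the generalization bound (Caprio et al., 2024). Venkatesh et al. (2026) generate the set by pairing each plausible environment with each plausible labeler. They identify a *gating effect*: disagreement between labelers counts only where the environments place mass.

Their analysis leaves two gaps. The decomposition of the diameter into covariate and label terms can be loose by a factor of two. The finite-sample guarantee covers only a single environment. Gating suggests that the second gap is expensive to close, because every new environment may expose disagreement that no other environment sees.

We show that this expense depends sharply on the approximation factor. Disagreement can hide from most environments only if the environments are far apart, and their separation already contributes to the diameter. Quantifying this tradeoff produces two thresholds. Throughout, the environments are known, and we count the items shown to the labelers.

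Our contributions are as follows.

(i) For deterministic labelers, we decompose the diameter using one surrogate environment, with the optimal factor $c_\star\approx1.6807$ (Theorem 4.2 and Corollary 4.3).

(ii) For the same labelers, we show that $c_\star$ is also the limiting price of discretizing a family of environments with a bounded number of its members (Theorem 4.4).

(iii) We prove matching upper and lower bounds on the annotation cost at every factor $c\ge1$ and small fixed tolerance. Its dependence on $N_X$ is linear below $3/2$, logarithmic up to a second threshold, and absent from that threshold on (Theorem 5.1).

(iv) We show that estimation to additive error $\varepsilon$ takes $\Theta(N_X\varepsilon^{-2}\log N_Y)$ items, for deterministic or observed soft labels (Theorem 5.3).

## 2 Related work

**Credal learning theory.** The closest work is Venkatesh et al. (2026), whose Theorems 4.5 and 5.2 are the decomposition and the estimate discussed above. Their lower bound concerns prediction risk, whereas ours concern the cost of measuring the diameter. Wang and Chau (2026) use pointwise diameters of credal labels to control ambiguity in risk. We know of no earlier bounds on the annotation cost of the diameter across several environments.

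**Multi-distribution learning** asks how the cost of finding a good predictor grows with the number of distributions (Blum et al., 2017; Haghtalab et al., 2022; Hanashiro et al., 2026). Our target is a distance between distributions, part of which can be computed without labels. This is what permits a cost independent of their number.

**Diameter approximation** also has a threshold at $3/2$ for sparse graphs, where the resource is time and the hardness is conditional (Aingworth et al., 1999; Roditty and Vassilevska Williams, 2013). Space lower bounds are known in dynamic streams (Khanna et al., 2025; Padaki et al., 2026). Our bounds are unconditional and count queries to the labelers.

**Techniques.** Our second threshold compares correlated with independent choices, in the spirit of the correlation gap of Agrawal et al. (2010). We also use Maurey's sampling argument (Pisier, 1981), median elimination (Even-Dar et al., 2006), and the standard $\chi^2$ calculation for a sparse alternative (Ingster and Suslina, 2003).

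## 3 Certification Framework

### 3.1 Preliminary: Structured Credal Sets

**Notation.** Let $\mathcal X$ be a measurable space and $\mathcal Y$ a finite label set. The environments $\mathcal E=(P_1,\dots,P_{N_X})$ have densities $p_i$ with respect to a finite measure $\mu$. The labelers $\mathcal L=(q_1,\dots,q_{N_Y})$ are measurable maps from $\mathcal X$ to probability vectors on $\mathcal Y$. Repetitions are allowed, and $N_Y\ge2$. We write $\mathrm{soft}$ for the class of all labelers and $\mathrm{det}$ for those whose values are point masses.

Let $P_{ij}$ have marginal $P_i$ and conditional $q_j$. The structured credal set is the convex hull of the $P_{ij}$. By convexity, its diameter is
$$D=D(\mathcal E,\mathcal L)=\max_{i,i',j,j'}d_{\rm TV}(P_{ij},P_{i'j'}).$$

Put $C_{ii'}=d_{\rm TV}(P_i,P_{i'})$ and $t_{jj'}(x)=\frac12\|q_j(x)-q_{j'}(x)\|_1$. For a distribution $Q$ on $\mathcal X$, let
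$$\eta(Q)=\max_{j,j'}\mathbb E_Q\,t_{jj'}.$$
For deterministic labelers, this is the largest pairwise disagreement rate under $Q$.

With $\eta_X=\max C_{ii'}$, $\eta^*=\max_i\eta(P_i)$ and $\bar\eta=\sup_x\max_{j,j'}t_{jj'}(x)$, Venkatesh et al. prove
$$\max\{\eta_X,\eta^*\}\le D\le\eta_X+\min\{\eta^*,(1-\eta_X)\bar\eta\}.\tag{1}$$

**Remark 3.1 (The three components cannot beat two).** Let $P_1$ and $P_2$ be uniform on $\{0,1\}$ and $\{0,2\}$. Two deterministic labelers that disagree only at $1$ give $D=1/2$. Two that disagree only at $0$ give $D=1$. In both cases $(\eta_X,\eta^*,\bar\eta)=(1/2,1/2,1)$. A better decomposition must therefore use other quantities.

### 3.2 Audits and Certificates

**Definition 3.2 (Audit).** An *audit* is a randomized algorithm that knows $\mathcal E$. It may query any item $x\in\mathcal X$, adaptively, and receives $(q_1(x),\dots,q_{N_Y}(x))$. It is a *$(c,\varepsilon)$-certificate* for a class $\mathsf C\in\{\mathrm{det},\mathrm{soft}\}$ if, for every $\mathcal L$ in that class, its output $U$ satisfies
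$$\mathbb P\,[\,D\le U\le cD+\varepsilon\,]\ge2/3.$$
We write $n_{\mathsf C}(c,\varepsilon;N_X,N_Y)$ for the least query budget that suffices for every $\mathcal X$, $\mathcal Y$ and $\mathcal E$.

On this event, $U$ can replace the diameter in a credal generalization bound. The median of $O(\log(1/\delta))$ runs has failure probability at most $\delta$.

## 4 Theoretical Analysis: Replacing All Environments by One

Proofs for this section are in Appendix A.

### 4.1 The Averaging Constant

For a pair of labelers $\theta=(q,q')$, let $d_\theta(i,i')$ be the TV distance between the joint laws generated by $(P_i,q)$ and $(P_{i'},q')$. Put $D_\theta=\max_{i,i'}d_\theta(i,i')$. Because of gating, the maximizing environments depend on $\theta$. We ask how much is lost by choosing them in advance.

**Definition 4.1 (Averaging constant).** Let $c_{\mathsf C}$ be the least $c\ge1$ such that every finite $\mathcal E$, with any finite label set, admits a distribution $\rho$ on $[N_X]^2$ satisfying
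$$D_\theta\le c\sum_{i,i'}\rho_{ii'}\,d_\theta(i,i')\quad\text{for all pairs }\theta\text{ of labelers in }\mathsf C.\tag{2}$$

The infimum is attained because $\rho$ ranges over a compact simplex. Let $h=0.63906\ldots$ be the largest root of $28h^3-13h+1$, and set
$$\kappa=\frac{h^2(2h-1)}{1-2h^2}=0.62001\ldots,\qquad c_\star=\frac4{3-\kappa}=1.68068\ldots.$$

**Theorem 4.2 (Value of the averaging constant).** *We have $c_{\rm det}=c_\star$ and $c_\star\le c_{\rm soft}\le2$.*

**Interpretation.** Suppose the labelers are drawn from a prior, so that the maximizing pair of environments is random. There are two natural guesses for this pair. One draws a fresh copy of it. The other draws two environments independently from its average marginal. For deterministic labelers, the proof uses the first guess with probability about $0.383$ and the second otherwise. The extremal example has two regions, each unfavorable to one guess.

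### 4.2 Decomposition and Discretization

**Corollary 4.3 (Single-environment decomposition).** *For every finite $\mathcal E$ there are a number $\alpha\in[0,\eta_X]$ and a distribution $Q$ on $\mathcal X$ such that every family of deterministic labelers satisfies*
$$\alpha+(1-\alpha)\eta(Q)\ \le\ D\ \le\ c_\star\big[\alpha+(1-\alpha)\eta(Q)\big].\tag{3}$$
*The upper bound also holds for soft labelers. No constant smaller than $c_\star$ makes (3) true for all $\mathcal E$, however $\alpha$ and $Q$ are chosen.*

**Interpretation.** Like (1), this bound has a covariate term and a gated label term. It has a smaller factor, and its label term is measured in one environment. The fixed-covariate estimator of Venkatesh et al. thus applies to any number of known environments once the items are drawn from $Q$.

Venkatesh et al. also suggest obtaining environments by discretizing a parametric family. The next result gives the cost of doing so with a bounded number of members, before the labelers are known.

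**Theorem 4.4 (Price of discretization).** *Let $K\ge1$.*

*(a) Every finite $\mathcal E$ has a subfamily $\mathcal E'$ of at most $2K$ environments such that, for all deterministic $\mathcal L$,*
$$D(\mathcal E,\mathcal L)\le c_\star D(\mathcal E',\mathcal L)+3/\sqrt K.$$

*(b) There is a family $\mathcal E$ of $2K$ environments such that, for every nonempty subfamily $\mathcal E'$ with fewer than $K$ members, some pair $\mathcal L$ of deterministic binary labelers has $D(\mathcal E,\mathcal L)=1$ and $D(\mathcal E',\mathcal L)\le1/c_\star$.*

## 5 The Three Annotation Regimes

The upper bounds in this section are proved in Appendix B and the lower bounds in Appendix C.

### 5.1 Constant-Factor Certificates

An audit may use its first labels to decide where to look next, so it is more powerful than a fixed average. Even so, it cannot beat the averaging constant with a budget independent of $N_X$.

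**Theorem 5.1 (Two thresholds).** *Let $\mathsf C\in\{\mathrm{det},\mathrm{soft}\}$ and $c\ge1$. There is $\varepsilon_0>0$, depending only on $c$ and $\mathsf C$, such that for each fixed $\varepsilon\in(0,\varepsilon_0]$ and all $N_X\ge1$, $N_Y\ge2$,*
$$
n_{\mathsf C}(c,\varepsilon;N_X,N_Y)=
\begin{cases}
\Theta(N_X\log N_Y), & 1\le c<3/2,\\
\Theta(\log N_X+\log N_Y), & 3/2\le c<c_{\mathsf C},\\
\Theta(\log N_Y), & c\ge c_{\mathsf C}.
\end{cases}
$$
*The upper bounds hold for every $\varepsilon\in(0,1)$ with implied constant $O(\varepsilon^{-2})$, and the last two use nonadaptive audits. The constants in the lower bounds depend only on $c$ and $\mathsf C$.*

**Interpretation.** The thresholds correspond to two ways of hiding disagreement. It can lie in a region that only two environments visit. Finding that region takes a linear number of queries, but missing it costs at most a factor $3/2$. Alternatively, it can lie in well-sampled regions while being aligned with one unknown pair of environments. Detecting the alignment takes a logarithmic number of queries, and missing it costs at most $c_{\mathsf C}$.

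**Remark 5.2 (The diameter is cheaper than its label component).** Certifying $\eta^*$ within any fixed factor and a sufficiently small tolerance needs $\Omega(N_X\log N_Y)$ queries (Appendix C.1). In terms of $N_X$, certifying $D$ within $3/2$ is therefore exponentially cheaper than approximating this component of (1).

### 5.2 Additive Estimation

For $c=1$ we also determine the dependence on the tolerance.

**Theorem 5.3 (Additive estimation).** *For both classes and all $0<\varepsilon\le1/12$, with absolute implied constants,*
$$n_{\mathsf C}(1,\varepsilon;N_X,N_Y)=\Theta\!\left(\frac{N_X\log N_Y}{\varepsilon^2}\right).$$

At $N_X=1$, this shows that the rate $\sqrt{\log N_Y/n}$ of Venkatesh et al. is optimal at constant confidence, even with adaptive queries. For larger $N_X$, it removes the factor $\log N_X$ that a union bound would introduce.

## 6 Conclusion

With known environments, gating forces annotation at a scale proportional to $N_X$ exactly when a factor below $3/2$ is required. For deterministic labelers, one surrogate environment achieves the factor $c_\star$. No audit whose budget is independent of $N_X$ achieves a smaller factor at small tolerance.

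## 7 Limitations and Future Work

We have not determined $c_{\rm soft}$, and in particular do not know whether it equals $c_\star$. Our audits use the densities of the environments, and the cost of learning those densities is not counted. Each query returns the outputs of all labelers, so sparse annotation and stochastic labelers observed only through sampled labels are not covered. Finally, the bounds are worst-case, and particular parametric families may admit better factors.

## References

- Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. Correlation robust stochastic optimization. *SODA*, 2010.
- Aingworth, D., Chekuri, C., Indyk, P., and Motwani, R. Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM J. Comput.*, 1999.
- Blum, A., Haghtalab, N., Procaccia, A., and Qiao, M. Collaborative PAC learning. *NeurIPS*, 2017.
- Caprio, M., Sultana, M., Elia, E., and Cuzzolin, F. Credal learning theory. *NeurIPS*, 2024.
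- Dümbgen, L., van de Geer, S., Veraar, M., and Wellner, J. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Haghtalab, N., Jordan, M., and Zhao, E. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.
- Hanashiro, R., Shetty, A., and Jaillet, P. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Khanna, S., Padaki, A., Singal, K., and Waingarten, E. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918, 2025.
- Padaki, A., Singal, K., and Waingarten, E. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
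- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Roditty, L. and Vassilevska Williams, V. Fast approximation algorithms for the diameter and radius of sparse graphs. *STOC*, 2013.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Venkatesh, V., Hüllermeier, E., Bischl, B., and Rezaei, M. Structured credal learning. arXiv:2603.14070, 2026.
- Wang, K. and Chau, S. L. Epistemic learning from imprecise annotation. arXiv:2609.34285, 2026.

## A Proofs for Section 4

### A.1 Preliminaries

Define the excess over the covariate distance by
$$\Gamma_{ii'}^{jj'}=\tfrac12\|p_iq_j-p_{i'}q_{j'}\|_1-\tfrac12|p_i-p_{i'}|.$$
The triangle inequality gives
$$d_{\rm TV}(P_{ij},P_{i'j'})=C_{ii'}+\int\Gamma_{ii'}^{jj'}d\mu,\qquad0\le\Gamma_{ii'}^{jj'}\le(p_i\wedge p_{i'})\,t_{jj'}.\tag{4}$$
The last inequality is an equality for deterministic labelers. Hence
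$$d_{\rm TV}(P_{ij},P_{i'j'})\le1-\int(p_i\wedge p_{i'})(1-t_{jj'})\,d\mu,\tag{5}$$
again with equality for deterministic labelers. Since $\Gamma\ge0$, the number $D_\theta$ is the diameter generated by the two labelers in $\theta$.

We use the following case of the minimax theorem (Sion, 1958). For finitely many continuous convex functions $F_a$ on a simplex,
$$\min_\rho\max_aF_a(\rho)=\max_\sigma\min_\rho\sum_a\sigma_aF_a(\rho),\tag{6}$$
where $\sigma$ ranges over probability vectors.

**Lemma A.1.** *Fix $\mathcal E$, $\mathsf C$ and $c$. No $\rho$ satisfies (2) if and only if some finitely supported prior on labeler pairs in $\mathsf C$ has*
$$\mathbb E\,D_\theta>c\max_{i,i'}\mathbb E\,d_\theta(i,i').$$

*Proof.* Averaging (2) rules out such a prior. Conversely, each $\theta$ imposes a closed constraint on $\rho$. If the constraints have no common solution, then by compactness finitely many of them have none. Apply (6) to the corresponding functions $D_\theta-c\sum\rho_{ii'}d_\theta(i,i')$. ∎

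### A.2 A Scalar Inequality

Put $\lambda=\kappa/(1+\kappa)=0.3827\ldots$ and $g=1-1/c_\star=(1+\kappa)/4$.

**Lemma A.2.** *Let $0\le s\le m\le(1+s)/2$ and $o=\lambda s+(1-\lambda)m^2$. Then*
$$(1-s)\,o\le g\,m,\tag{7}$$
*with equality at $(m_1,s_1)=(\frac{1-\kappa}2,\frac{1-\kappa}2)$ and at $(m_2,s_2)=(h,2h-1)$. Moreover,*
$$c_\star o-s\min\{c_\star o,1\}\le(c_\star-1)m.\tag{8}$$

*Proof.* Inequality (7) reads $4(1-s)(\kappa s+m^2)\le(1+\kappa)^2m$. For fixed $s$, the left side is convex in $m$, so it suffices to check the two endpoints.

At $m=s$, use $4(1-s)(\kappa+s)\le(1+\kappa)^2$. Equality holds at $s=(1-\kappa)/2$.

At $s=2m-1$, use the identity
$$(1+\kappa)^2m-8(1-m)\big(m^2+\kappa(2m-1)\big)=8(m-h)^2\big(m+\kappa/h^2\big).\tag{9}$$
To verify it, note that the cubic and constant coefficients agree. The quadratic coefficients agree by the definition of $\kappa$. It therefore remains to show that the left side vanishes at $m=h$. We have
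$$1+\kappa=\frac{(1-h)^2(1+2h)}{1-2h^2},\qquad h^2+\kappa(2h-1)=\frac{2h^2(1-h)^2}{1-2h^2}.$$
Its value at $h$ is thus
$$\frac{h(1-h)^3}{(1-2h^2)^2}\,(28h^3-13h+1)=0.$$
This proves (7) and both equality cases.

If $c_\star o\le1$, then (8) is (7). Otherwise (8) reads $m-s\le c_\star(m-o)$. Since $m-s\le\min\{m,1-m\}\le2m(1-m)$,
$$m-o=\lambda(m-s)+(1-\lambda)m(1-m)\ge\tfrac{1+\lambda}2(m-s).$$
The claim follows from $c_\star(1+\lambda)/2>1.16$. ∎

### A.3 The Bound $c_{\rm det}\le c_\star$ and Corollary 4.3

Equip $\mathcal X\times[0,\infty)$ with $\nu=\mu\otimes\mathrm{Leb}$. Let
$$S_i=\{(x,u):u<p_i(x)\},\qquad R_{ii'}=S_i\cap S_{i'},$$
so that $\nu(S_i)=1$. For a distribution $\rho$ on pairs, put $o_\rho=\sum\rho_{ii'}\mathbf 1_{R_{ii'}}$ and
$$F_{ii'}(\rho)=\int(c_\star o_\rho-\mathbf 1_{R_{ii'}})_+\,d\nu=c_\star\!\int o_\rho\,d\nu-\int_{R_{ii'}}\!\min\{c_\star o_\rho,1\}\,d\nu.\tag{10}$$
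Each $F_{ii'}$ is continuous and convex.

Given a distribution $\sigma$ on pairs, let $\pi$ be the average of its two marginals. Set $s=o_\sigma$ and $m=\sum_i\pi_i\mathbf 1_{S_i}$. Pointwise $s\le m\le(1+s)/2$, and $\int m\,d\nu=1$. Choose
$$\rho=\lambda\sigma+(1-\lambda)\,\pi\otimes\pi,$$
so that $o_\rho=\lambda s+(1-\lambda)m^2$. By (8),
$$\sum\sigma_{ii'}F_{ii'}(\rho)=\int\big(c_\star o_\rho-s\min\{c_\star o_\rho,1\}\big)\,d\nu\le c_\star-1.$$
By (6), a single $\rho$ satisfies $F_{ii'}(\rho)\le c_\star-1$ for all $i,i'$. Fix this $\rho$.

For measurable $t:\mathcal X\to[0,1]$, we have $\int(c_\star o_\rho-\mathbf 1_{R_{ii'}})(1-t)\,d\nu\le F_{ii'}(\rho)$. Integrating out $u$ and rearranging gives
$$1-\int(p_i\wedge p_{i'})(1-t)\,d\mu\le c_\star\sum_{k,k'}\rho_{kk'}\Big[1-\int(p_k\wedge p_{k'})(1-t)\,d\mu\Big].\tag{11}$$
By the equality case of (5), this proves $c_{\rm det}\le c_\star$.

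For the corollary, put $\alpha=\sum\rho_{kk'}C_{kk'}$. Let $Q$ have density $\sum\rho_{kk'}(p_k\wedge p_{k'})/(1-\alpha)$, with $Q$ arbitrary if $\alpha=1$. The sum in (11) equals $\alpha+(1-\alpha)\mathbb E_Qt$. Taking $t=t_{jj'}$ and using (5) gives the upper bound in (3) for all labelers. For deterministic labelers, the sum is an average of distances within the credal set, which gives the lower bound.

Finally, suppose (3) held for all $\mathcal E$ with a constant $c<c_\star$. For two labelers, $O(\varepsilon^{-2})$ draws from $Q$ would then give a $(c,\varepsilon)$-certificate for every $N_X$. This contradicts the lower bound of Appendix C.2, since $c_{\rm det}=c_\star$ by Appendix A.5. ∎

### A.4 Theorem 4.4(a)

Let $\hat\rho$ be the empirical distribution of $K$ independent draws from $\rho$. Since $\nu(R_{ii'})\le1$, equation (10) and Cauchy–Schwarz give
$$\max_{i,i'}|F_{ii'}(\hat\rho)-F_{ii'}(\rho)|\le c_\star\Big|\int(o_{\hat\rho}-o_\rho)\,d\nu\Big|+c_\star\|o_{\hat\rho}-o_\rho\|_{L^2(\nu)}.$$
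The integral has mean zero and variance at most $1/(4K)$. The squared norm has expectation $K^{-1}\int o_\rho(1-o_\rho)\,d\nu\le1/K$.

Some realization therefore makes the right side at most $3c_\star/(2\sqrt K)\le3/\sqrt K$. For that realization, (11) holds with $\hat\rho$ in place of $\rho$ and an extra term $3/\sqrt K$. Take $\mathcal E'$ to consist of the environments drawn. ∎

### A.5 The Extremal Example: $c_{\rm det}\ge c_\star$ and Theorem 4.4(b)

For the two equality cases of Lemma A.2, put
$$u_r=s_r(1-s_r)/m_r,\qquad v_r=m_r(1-s_r),\qquad r=1,2.$$
Then $\lambda u_r+(1-\lambda)v_r=g$. We have $u_1>v_1$ because $s_1>m_1^2$, and $u_2<v_2$ because $2h-1<h^2$. Hence there are positive weights with $w_1+w_2=1$ and
$$\sum_rw_ru_r=\sum_rw_rv_r=g.$$

Let $\mathcal X$ consist of the points $(r,a_1,b_1,\dots,a_K,b_K)$ with $r\in\{1,2\}$ and $a_k,b_k\in\{0,1\}$. The measure $\mu$ gives region $r$ total mass $w_r/m_r$. Under its normalized restriction to that region, the pairs $(a_k,b_k)$ are independent, with
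$$\mathbb P(1,1)=s_r,\qquad\mathbb P(1,0)=\mathbb P(0,1)=m_r-s_r.$$
The $2K$ coordinate functions $a_k,b_k$ are probability densities. They are the environments. Let $\theta_k$ be the pair of deterministic labelers $0$ and $a_kb_k$.

Under $\theta_k$, equation (5) gives the following distances, where $k,l,l'$ are distinct.

| Environments | Distance |
|---|---|
| $a_k$ and $b_k$ | $1$ |
| $a_l$ and $b_l$ | $1-\sum w_ru_r=1/c_\star$ |
| one of index $l$, one of index $l'$ | $1-\sum w_rv_r=1/c_\star$ |
| the same environment of index $l$ twice | $1-\sum w_r(1-s_r)\le1/c_\star$ |

A subfamily with fewer than $K$ members contains neither $a_k$ nor $b_k$ for some $k$. This proves Theorem 4.4(b).

If $k$ is uniform, then $D_{\theta_k}=1$, while each fixed pair of environments has expected distance at most $1/c_\star+2/K$. Lemma A.1, with $K\to\infty$, gives $c_{\rm det}\ge c_\star$. ∎

### A.6 The Bounds on $c_{\rm soft}$

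The lower bound follows from $\mathrm{det}\subset\mathrm{soft}$. For the upper bound, take a finitely supported prior on $\theta=(q,q')$, and let $(i(\theta),i'(\theta))$ attain $D_\theta$. Let $\pi$ be the average of the laws of $i(\theta)$ and $i'(\theta)$. Draw $I,I'$ from $\pi$, independently of each other and of $\theta$.

Fix $x$, and write
$$\Phi_\theta(a,b)=\tfrac12\|aq(x)-bq'(x)\|_1,\qquad A=p_I(x),\qquad A'=p_{I'}(x).$$
Put $\tau=\mathbb E\,\Phi_\theta(1,1)$ and $\beta=(1+\tau)/2$. Breaking ties with auxiliary randomness, choose $z\ge0$ and an event $H$ of probability $\beta$ such that $A\ge z$ on $H$ and $A\le z$ off $H$. Let $e_1=\mathbb E[A\mathbf 1_H]$ and $e_0=\mathbb E[A\mathbf 1_{H^c}]$.

The triangle inequality through $zq(x)$ and $zq'(x)$ gives
$$\mathbb E\,\Phi_\theta\big(p_{i(\theta)}(x),p_{i'(\theta)}(x)\big)\le\mathbb E|A-z|+z\tau=e_1-e_0.\tag{12}$$

Let $(A',H')$ be an independent copy of $(A,H)$. The function $\Phi_\theta$ is convex and positively homogeneous, and $\Phi_\theta(a,b)\ge\frac12|a-b|$. Apply Jensen's inequality on each of the four cells determined by $H$ and $H'$:
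$$\mathbb E\,\Phi_\theta(A,A')\ge\tau\big(\beta e_1+(1-\beta)e_0\big)+(1-\beta)e_1-\beta e_0=\frac{1+\tau^2}2(e_1-e_0).$$
Combining this with (12) and integrating over $x$ yields $\mathbb E\,D_\theta\le2\,\mathbb E\,d_\theta(I,I')$. Lemma A.1 gives $c_{\rm soft}\le2$, completing the proof of Theorem 4.2. ∎

## B Proofs of the Upper Bounds in Section 5

Ratios $0/0$ are read as $0$. The first two audits use the same observation. If $B\le D\le cB$ and $|\hat B-B|\le\varepsilon/(2c)$, then $U=c\hat B+\varepsilon/2$ lies in $[D,cD+\varepsilon]$.

### B.1 Factor $c_{\mathsf C}$

Take $\rho$ from (2), and put
$$B=\max_{j,j'}\sum\rho_{ii'}d_{\rm TV}(P_{ij},P_{i'j'}).$$
Then $B\le D\le c_{\mathsf C}B$. Sample from the density $\bar p=\sum\rho_{ii'}p_i$. By (4), each sum is a known constant plus the mean of $\sum\rho_{ii'}\Gamma_{ii'}^{jj'}/\bar p$, which is observable and lies in $[0,1]$. Hoeffding's inequality and a union bound show that $O(\varepsilon^{-2}\log N_Y)$ items suffice. ∎

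### B.2 Factor $3/2$

**Lemma B.1.** *There is a distribution $\pi$ on $[N_X]$ such that, with $\bar p=\sum_r\pi_rp_r$, all $i,i'$ satisfy*
$$H_{ii'}:=\int(p_i\wedge p_{i'}-2\bar p)_+\,d\mu\ \le\ \sum_r\pi_r\int(p_r-p_i-p_{i'})_+\,d\mu.$$

*Proof.* The left side minus the right side is continuous and convex in $\pi$. By (6), it suffices to find, for each distribution $\sigma$ on pairs, a $\pi$ for which the inequality holds on average over $\sigma$. Take the average of the marginals of $\sigma$. At each $x$,
$$\mathbb E_\sigma(p_i\wedge p_{i'}-2\bar p)_+\le\sum_r\pi_r(p_r-2\bar p)_+\le\sum_r\pi_r\,\mathbb E_\sigma(p_r-p_i-p_{i'})_+.$$
The first step uses $f(a\wedge b)\le\frac12(f(a)+f(b))$ for nondecreasing $f$. The second is Jensen's inequality, since $\mathbb E_\sigma(p_i+p_{i'})=2\bar p$. ∎

Let $B$ be the largest of all the numbers
$$C_{ii'}+\int\min\{\Gamma_{ii'}^{jj'},2\bar p\}\,d\mu\qquad\text{and}\qquad\sum_r\pi_r\,d_{\rm TV}(P_{ij},P_{rj'}).\tag{13}$$
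Each is at most $D$. Let $P_{ij},P_{i'j'}$ attain $D$. The first family and (4) give
$$B\ge D-H_{ii'}.\tag{14}$$

For nonnegative vectors $u,v,w$, a coordinatewise comparison shows that
$$\|u-w\|_1+\|v-w\|_1-\|u-v\|_1\ge2\sum_y(w_y-u_y\vee v_y)_+\ge2\big(\|w\|_1-\|u\|_1-\|v\|_1\big)_+.$$
Apply this to $u=p_iq_j$, $v=p_{i'}q_{j'}$ and $w=p_rq_j$. Integrate over $x$ and average over $r\sim\pi$. The second family in (13) and Lemma B.1 give
$$2B\ge D+H_{ii'}.\tag{15}$$
Adding (14) and (15) yields $D\le\frac32B$.

There are at most $2N_X^2N_Y^2$ numbers in (13). By (4), each is a known constant plus the mean, under $\bar p$, of an observable function with values in $[0,2]$. Hence $O(\varepsilon^{-2}\log(N_XN_Y))$ independent items suffice. ∎

### B.3 Factor $1$

Put $\zeta=\varepsilon/10$ and $D_{ii'}=\max_{j,j'}d_{\rm TV}(P_{ij},P_{i'j'})$.

**Step 1: Reduce $N_X^2$ pairs to $N_X$.** Let $p_+=\sum_ip_i$, and draw $\ell N_X$ items $X_a$ from $p_+/N_X$. Define
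$$\hat D_{ii'}=C_{ii'}+\max_{j,j'}\frac1\ell\sum_a\frac{\Gamma_{ii'}^{jj'}(X_a)}{p_+(X_a)}.$$
Each expression inside the maximum is unbiased for $\int\Gamma_{ii'}^{jj'}d\mu$.

Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors $Z_a\in\mathbb R^d$, with $d\ge3$, satisfy
$$\mathbb E\Big\|\sum_aZ_a\Big\|_\infty^2\le2e\ln d\,\sum_a\mathbb E\|Z_a\|_\infty^2.$$
Take $d=N_Y^2$. Centering increases the second moment of the norm by at most a factor of four, and $(\Gamma_{ii'}^{jj'})^2\le p_ip_{i'}$. For every $i$, it follows that
$$\sum_{i'}\mathbb E(\hat D_{ii'}-D_{ii'})^2\le\frac{16e\ln N_Y}{\ell}\sum_{i'}\int\frac{p_ip_{i'}}{p_+}\,d\mu=\frac{16e\ln N_Y}\ell.$$

Choose $\ell=O(\zeta^{-2}\log N_Y)$ so that this is at most $\zeta^2/20$. By Markov's inequality, with probability at least $9/10$, a fixed optimal pair has error at most $\zeta$ and fewer than $N_X$ ordered pairs have larger error.

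Keep the $N_X$ pairs with the largest estimates. Either the optimal pair is kept, or all kept estimates are at least $D-\zeta$ and one of them is accurate. In both cases some kept pair has $D_{ii'}\ge D-2\zeta$.

**Step 2: Median elimination.** Since $\Gamma_{ii'}^{jj'}/p_i\in[0,1]$, one value $D_{ii'}$ can be estimated within $\xi$, with failure probability $\delta$, from $O(\xi^{-2}\log(N_Y/\delta))$ draws from $P_i$. In round $r=1,2,\dots$, do this for each remaining pair with
$$\xi_r=(3/4)^r\zeta,\qquad\delta_r=2^{-r}/40.$$
Keep the better half, rounded up, and stop when one pair remains.

The best remaining value drops by more than $2\xi_r$ only if the best pair is misestimated or all survivors are. By Markov's inequality, this has probability at most $3\delta_r$. The total drop is therefore at most $6\zeta$, except with probability $3/40$. The total cost is of order
$$\sum_{r\ge1}N_X\,2^{-r}(16/9)^r\,\zeta^{-2}(r+\log N_Y)=O(N_X\zeta^{-2}\log N_Y).$$

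**Step 3: Output.** Estimate the last pair within $\zeta$, with failure probability $1/20$, and add $9\zeta$. The result lies in $[D,D+10\zeta]$ with probability at least $1-\frac1{10}-\frac3{40}-\frac1{20}>\frac23$. ∎

## C Proofs of the Lower Bounds in Section 5

### C.1 Disagreement in a Private Region

This subsection uses only deterministic binary labelers, so its bounds apply to both classes.

Let $V_1,\dots,V_K$ be disjoint sets of $L$ items each. All labelers output $0$ outside these sets, and labeler $1$ outputs $0$ everywhere. Put $N=N_Y-1$. Fix $0<\gamma\le1/2$ and $\gamma<\gamma'\le1$, and define the following distributions over labeler families.

- Under $\mathbb H_0$, the other $N$ labelers have independent $\mathrm{Bernoulli}(\gamma)$ labels on $\bigcup_kV_k$.
- Under $\mathbb H_k$, one of these labelers, chosen uniformly, instead has $\mathrm{Bernoulli}(\gamma')$ labels on $V_k$.

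The labels are drawn once and then fixed. Put $\chi=(\gamma'-\gamma)^2/(\gamma(1-\gamma))$.

**Lemma C.1.** *If an audit has budget*
$$n\le\frac{K\ln N_Y}{1000\ln(1+\chi)},\tag{16}$$
*then for some $k$ its output laws under $\mathbb H_0$ and $\mathbb H_k$ are within $0.15$ in total variation.*

*Proof.* Let $T\ge0$ be the largest integer with $(1+\chi)^T\le1+N/100$. Since $1+N/100\ge N_Y^{1/100}$, we have $n<K(T+1)/10$. By averaging and Markov's inequality, there is a $k$ such that, under $\mathbb H_0$, the audit queries more than $T$ distinct items of $V_k$ with probability at most $0.1$.

Under both laws, the label vectors on $V_k$ are exchangeable and independent of all other labels. We may therefore assign them to items in the order of first query. The $\chi^2$ divergence of the first $T$ vectors under $\mathbb H_k$ from those under $\mathbb H_0$ is
$$\frac{N(1+\chi)^T+N(N-1)}{N^2}-1=\frac{(1+\chi)^T-1}N\le0.01.$$
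These vectors can thus be coupled to agree with probability at least $0.95$. Use the same labels elsewhere and the same internal randomness. The two runs then coincide with probability at least $0.85$. ∎

Let $M=\max_k\eta(\mathrm{Unif}(V_k))$. As $L\to\infty$, with probability tending to one,
$$M\le2\gamma(1-\gamma)+o(1)\ \text{ under }\mathbb H_0,\qquad M\ge\gamma'-o(1)\ \text{ under }\mathbb H_k.$$
Suppose the environments are such that $D=a+bM$, with $b>0$, and that
$$c\,\big(a+2b\gamma(1-\gamma)\big)+\varepsilon<a+b\gamma'.\tag{17}$$
Thresholding a $(c,\varepsilon)$-certificate then separates $\mathbb H_0$ from every $\mathbb H_k$ with advantage $1/3-o(1)$. By Lemma C.1, its budget must exceed the right side of (16).

**One environment.** Take $K=1$ and all environments equal to $\mathrm{Unif}(V_1)$. Then $D=M$. The choice $\gamma=1/(4c)$, $\gamma'=1$ satisfies (17) for $\varepsilon\le1/4$. This gives $\Omega(\log N_Y)$ for every $c$.

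**Paired environments.** For $N_X\ge2$, take $K=\lfloor N_X/2\rfloor$, repeating one environment if $N_X$ is odd. Add a disjoint cube $\{0,1\}^K$ to the domain. For $k\in[K]$ and $e\in\{0,1\}$, set
$$P_{k,e}=\tfrac23\,\mathrm{Unif}\{x\in\{0,1\}^K:x_k=e\}+\tfrac13\,\mathrm{Unif}(V_k).$$

Environments with different $k$ overlap in mass $1/3$, entirely within the cube, where the labelers agree. By (5), their joint distance is $2/3$ for every choice of labelers. The environments $P_{k,0}$ and $P_{k,1}$ overlap exactly on $V_k$, so their largest joint distance is $\frac23+\frac13\eta(\mathrm{Unif}(V_k))$. Within a single environment, distances are at most $1/3$. Hence
$$D=\tfrac23+\tfrac13M.$$
For $c<3/2$, condition (17) holds with $\gamma'=1$ and sufficiently small $\gamma$ and $\varepsilon$. This gives $\Omega(N_X\log N_Y)$.

**Theorem 5.3.** Take $c=1$, $\gamma=1/2$ and $\gamma'=1/2+6\varepsilon$. Condition (17) holds in both constructions, and $\chi=144\varepsilon^2$. Thus (16) gives $\Omega(N_X\varepsilon^{-2}\log N_Y)$, matching Appendix B.3.

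**Remark 5.2.** In the paired construction, $\eta^*=M/3$. The same argument with $a=0$ and $b=1/3$ applies to every fixed factor. ∎

### C.2 Disagreement Aligned with an Unknown Pair

Fix $1\le c<c_{\mathsf C}$. We prove an $\Omega(\log N_X)$ bound for two labelers. Duplicating a labeler extends it to every $N_Y$.

By Lemma A.1, there are a finite family of environments on some $\mathcal X$ and a prior $w$ with finite support $\Theta$ such that
$$D_1:=\mathbb E_wD_\theta>cD_0,\qquad D_0:=\max_{i,i'}\mathbb E_wd_\theta(i,i').$$
Choose $\gamma,\varepsilon_0>0$ with
$$u:=c(D_0+\gamma)+\varepsilon_0<D_1-\gamma.$$
Let $(i(\theta),i'(\theta))$ attain $D_\theta$, and put $w_0=\min\{1/2,\min_\theta w_\theta\}$. These objects depend only on $c$ and $\mathsf C$. Set
$$K=\lfloor N_X/2\rfloor,\qquad L=\lceil2\gamma^{-2}\ln K\rceil,\qquad n=\Big\lfloor\frac{\ln K}{2\ln(1/w_0)}\Big\rfloor.$$

**Step 1: Take disjoint copies.** Work on $[L]\times\mathcal X$. A word $\omega\in\Theta^L$ defines a pair of labelers in $\mathsf C$, equal to $\omega_l$ on copy $l$. It also defines two environments,
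$$G_\omega=\frac1L\sum_l\delta_l\otimes P_{i(\omega_l)},\qquad G'_\omega=\frac1L\sum_l\delta_l\otimes P_{i'(\omega_l)}.$$
Every joint distance between such objects is the average of the corresponding distances on the $L$ copies.

**Step 2: Choose the environments.** A *pattern* specifies at most $n$ letters of a word. For large $K$, there are words $\omega^1,\dots,\omega^K$ with the following properties.

(a) For every $k$, we have $L^{-1}\sum_lD_{\omega^k_l}\ge D_1-\gamma$.

(b) For every pattern, the fraction of these words matching it is at least $0.9$ times its probability under $w^{\otimes L}$.

To see this, draw the words independently from $w^{\otimes L}$. By Hoeffding's inequality, (a) fails with probability at most $Ke^{-2L\gamma^2}\le K^{-3}$. Each pattern has probability at least $w_0^n\ge K^{-1/2}$. By the Chernoff bound, it violates (b) with probability at most $e^{-\sqrt K/200}$. There are at most $(|\Theta|+1)^L$ patterns, a number polynomial in $K$, so a union bound proves the claim.

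Fix such words. Let $\mathcal E$ consist of the $2K$ environments $G_{\omega^k},G'_{\omega^k}$, with one repeated if $N_X$ is odd.

**Step 3: Compare two laws of the labelers.** Under the *null* law, the labelers are given by a fresh word drawn from $w^{\otimes L}$. For each ordered pair of environments, the distance is an average of $L$ independent $[0,1]$-valued terms, each with mean at most $D_0$. Hence
$$\mathbb P_{\rm null}[D>D_0+\gamma]\le4K^2e^{-2L\gamma^2}\le4K^{-2}.$$

Under the *planted* law, the labelers are given by $\omega^k$ for a uniform $k$. By (a), the pair $G_{\omega^k},G'_{\omega^k}$ shows that $D\ge D_1-\gamma>u$.

For $\varepsilon\le\varepsilon_0$, a $(c,\varepsilon)$-certificate must therefore satisfy
$$\mathbb P_{\rm null}[U\le u]\ge\tfrac23(1-4K^{-2}),\qquad\mathbb P_{\rm planted}[U\le u]\le\tfrac13.\tag{18}$$

**Step 4: Bound what $n$ queries reveal.** Strengthen the oracle so that a query in copy $l$ reveals the whole letter $\omega_l$. Once its internal randomness is fixed, an audit with budget $n$ is a decision tree whose leaves are patterns. Summing (b) over the leaves and averaging over the randomness gives
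$$\mathbb P_{\rm planted}[U\le u]\ge0.9\,\mathbb P_{\rm null}[U\le u].$$
For large $K$, this contradicts (18). Thus $\Omega(\log N_X)$ queries are necessary once $N_X$ exceeds a constant depending on $c$ and $\mathsf C$.

Combining this with the $\Omega(\log N_Y)$ bound of Appendix C.1, which also covers bounded $N_X$, gives $\Omega(\log N_X+\log N_Y)$. This completes the proof of Theorem 5.1. ∎
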